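\documentclass[twocolumn,pra,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\vac}{\varnothing}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Turning thermal noise into pure loss, photon for photon, using pre-shared entanglement and bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pre-shared entanglement raises the capacity of a lossy thermal-noise Bosonic channel by a factor that diverges at low transmitter brightness. We determine how far this advantage extends when the entanglement is ideal and only transmitted photons are counted. Fix a transmissivity $0<\eta<1$ and a noise level $N_B>0$. We show that $n$ uses of the channel can emulate one use of the {\em pure-loss} channel of transmissivity $\lambda=\eta/(1+(1-\eta)N_B)$, on quantum inputs of at most $N$ photons, without ever transmitting more photons than the input holds. No larger $\lambda$ is possible. The least diamond-norm error is $\Theta(1/n)$ for $N=1$, and $\Theta(n^{-2/3})$ for each fixed $N\ge2$. A pure shared state of $\Theta(\eps^{-1/2}\log(1/\eps))$ ebits is necessary and sufficient for error $\eps$, and no number of Bell pairs makes the error vanish. For classical codes with a cap on the total photon number, we find the limiting error probability for $n^r$ messages at a fixed cap and non-integer $r$, and the low-brightness error exponent at every fixed fraction of capacity between zero and one.
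\end{abstract}
\maketitle

{\em Introduction}---A network that distributes entanglement could improve links that carry only classical data, especially when those links are weak and noisy. The standard model of such a link is the Bosonic channel ${\cal N}_\eta^{N_B}$, which mixes each input mode with a thermal mode of mean photon number $N_B$ on a beamsplitter of transmissivity $\eta$. We fix $0<\eta<1$ and $N_B>0$ throughout, and write
\begin{equation}
\nu=(1-\eta)N_B,\quad G=1+\nu,\quad \lambda=\frac{\eta}{G},\quad\gamma=\frac G\nu .
\end{equation}
As the transmitted photon number per mode $N_S$ goes to zero, the Holevo capacity~\cite{Gio14} and the entanglement-assisted capacity~\cite{BSST,Shi19} behave as\footnote{We write $\log$ for base $2$ and $\ln$ for base $e$. Constants in $O$, $\Omega$ and $\Theta$ may depend on $\eta$, $N_B$ and, when it is held fixed, $N$.}
\begin{equation}
C\sim\eta N_S\log\gamma,\qquad C_E\sim\lambda N_S\log(1/N_S).
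\end{equation}

Guha, Zhuang and Bash~\cite{GZB} proposed a structured design with the $\log(1/N_S)$ gain. It combines phase modulation, sum-frequency generation (SFG) and the Green Machine~\cite{Guh11}, and by their estimate reaches half of $C_E$. Later designs recover the full leading term, given an optimal final measurement~\cite{Cox22,Shi22}. The constant $\lambda$ also governs the entanglement-assisted covert capacity~\cite{Gag20}.

This constant has a known role in converse proofs. The channel factors as
\begin{equation}
{\cal N}_\eta^{N_B}={\cal A}_G\circ{\cal L}_\lambda,\label{eq:factor}
\end{equation}
where ${\cal L}_\lambda$ is the pure-loss channel and ${\cal A}_G$ is the quantum-limited amplifier~\cite{Car06}. Nair and Gu~\cite{NG20} bounded the error of quantum illumination by deleting the amplifier. Pannu, Helmy and El Gamal~\cite{Pan24} matched their exponent using single photons entangled over many modes. The correlation-to-displacement receiver of Shi, Zhang and Zhuang~\cite{Shi22} likewise extracts a nearly noiseless coherent state from many noisy modes. In these works the quantity conveyed is classical, such as a phase or the presence of a target.

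In this paper, we show that entanglement and bandwidth can remove the amplifier for arbitrary quantum inputs of bounded photon number, at no cost in transmitted photons. We find, up to constant factors, how much of each resource this takes. We then obtain limits on classical communication that are finer than capacity.

{\em Transmitter and receiver design}---Alice holds an input mode $\hat c$ with at most $N\ge1$ photons. An {\em $n$-mode converter} consists of a pure pre-shared state $\Psi_{AI}$ of any dimension, an encoding channel from $\hat c$ and $A$ to $n$ signal modes $S$, and a decoding channel from the $n$ outputs of ${\cal N}_\eta^{N_B}$ and the idler $I$ to one output mode $\hat d$. There is no other communication. We require it to work {\em photon for photon}: on the number-state input $|k\rangle$, the modes $S$ contain at most $k$ photons in total. In particular, a vacuum input transmits vacuum. This excludes ordinary teleportation, which must send a message whatever the input.

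Let $\Lambda$ be the resulting channel from $\hat c$ to $\hat d$. Its error is $\eps=\frac12\|\Lambda-{\cal L}_\lambda\|_\diamond$, on inputs of at most $N$ photons. Let $\eps_N(n)$ be the infimum of this error over all $n$-mode converters.

In our design, $A$ and $I$ have $n$ modes each, and
\begin{equation}
\Psi=\sum_{K\ge0}c_K\Phi_K,\quad
\Phi_K\propto\Big(\sum_{j=1}^n\hat a_{A_j}^\dagger\hat a_{I_j}^\dagger\Big)^K|\vac\rangle .\label{eq:source}
\end{equation}
Here $|\vac\rangle$ is the vacuum, $\Phi_K$ is the normalized $K$-pair state, and $c_K\ge0$. A downconversion source emitting $n$ two-mode squeezed vacuum (TMSV) pairs has this form.

The transmitter absorbs the $k$ input photons and coherently moves $k$ photons from $A$ to $S$. With $\hat J=\sum_j\hat a_{S_j}^\dagger\hat a_{A_j}$, it acts on a $K$-photon state $\psi$ of $A$ as
\begin{equation}
|k\rangle|\psi\rangle_A\mapsto\sqrt{\frac{(K-k)!}{k!\,K!}}\;\hat J^k|\vac\rangle_S|\psi\rangle_A .\label{eq:encoder}
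\end{equation}
If $k>K$, Alice keeps the input, raises a local flag and sends vacuum.

The receiver is that of~\cite{Shi22}. Bob heterodynes the received modes and obtains a vector $\sqrt G\beta\in{\mathbb C}^n$. He then uses passive linear optics to output the idler mode $\hat d^\dagger=\sum_j\beta_j^*\hat a_{I_j}^\dagger/|\beta|$.

We prove in the Supplementary Information that, for $n\ge2$,
\begin{equation}
\eps\le(N+2)^3\left(\delta+\frac{\bar K+1}{n}\right),\label{eq:upper}
\end{equation}
where $\bar K=\sum_KKc_K^2$, $\delta=\sum_{K\ge0}(c_K-c_{K-1})^2$ and $c_{-1}=0$. The term $\delta$ measures how much the photons left with Alice reveal about $k$. The term $\bar K/n$ accounts for unused idler photons that fall into the output mode.

TMSV pairs of brightness $n^{-1/2}$ give $\eps=O(n^{-1/2})$. A smooth window $c_K$ of width $R$ gives $O(R^{-2}+R/n)$, which is $O(n^{-2/3})$ at $R\approx n^{1/3}$. For $N=1$, a second design stores the pairs in distinguishable registers and reaches $O(1/n)$. Both designs hide the removal of a pair in a superposition of pair numbers. That idea comes from embezzlement~\cite{vDH} and coherent state exchange~\cite{LTW}.

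{\em Limits on bandwidth and entanglement}---Our main result is that the last two error scalings are optimal among all converters:
\begin{equation}
\eps_N(n)=\begin{cases}\Theta(n^{-1}),&N=1,\\ \Theta(n^{-2/3}),&\text{each fixed }N\ge2.\end{cases}\label{eq:main}
\end{equation}
The transmissivity is optimal too. For $\lambda'>\lambda$, every converter satisfies
\begin{equation}
\|\Lambda-{\cal L}_{\lambda'}\|_\diamond\ge\sqrt{\lambda'}-\sqrt\lambda .\label{eq:lambda}
\end{equation}

The exponent $2/3$ comes from Bose statistics. We show that a converter which handles two photons correctly contains an emission operation that nearly commutes with itself. Repeating that operation produces about $\eps^{-1/2}$ photons, all entangled with the idler in nearly the same way. Monogamy of entanglement then forces Bob's dark-count probability up by the same factor.

For each fixed $N\ge1$, the least entanglement entropy of $\Psi$ that permits error $\eps$, with $n$ unrestricted, is
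\begin{equation}
\Theta\big(\eps^{-1/2}\log(1/\eps)\big)\quad\text{as }\eps\to0 .\label{eq:ebits}
\end{equation}
The designs that attain~\eqref{eq:main} attain~\eqref{eq:ebits} at the same time. The shape of the Schmidt spectrum also matters. If $\Psi$ is maximally entangled, of any dimension, then $\eps$ is at least a positive constant depending only on $\eta$ and $N_B$. Downconversion light can therefore perform this task while Bell pairs cannot. The missing resource is entanglement spread~\cite{Har09}.

{\em Communications with finite energy}---Let $P_e(n,N,M)$ be the infimum of the average error probability of entanglement-assisted codes with $M$ messages and $n$ modes, in which every codeword has at most $N$ photons in total. For every $N$ and $M$,
\begin{equation}
\inf_nP_e\text{ is the same for }{\cal N}_\eta^{N_B}\text{ and }{\cal L}_\lambda .\label{eq:equiv}
\end{equation}
One direction follows from~\eqref{eq:factor}. For the other, take a $q$-mode code for ${\cal L}_\lambda$ and pass each mode through its own converter. The photon cap is preserved, and the error grows by at most $q\eps$.

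We also determine how the message size is tied to bandwidth. For fixed $N$ and non-integer $r>0$,
\begin{equation}
\lim_{n\to\infty}P_e(n,N,\lceil n^r\rceil)=\Pr[\Bin(N,\lambda)<r],\label{eq:stairs}
\end{equation}
where $\Bin$ is a binomial random variable. So each photon acts as a packet of about $\log n$ bits that arrives with probability $\lambda$.

Next let $N=\lfloor nN_S\rfloor$ and $M=\lceil N_S^{-rN}\rceil$ with $0<r<\lambda$. At low brightness, this is a fraction $r/\lambda$ of $C_E$. Then
\begin{equation}
\lim_{N_S\to0}\lim_{n\to\infty}\frac{-\ln P_e}{N}=D(r\|\lambda),\label{eq:exponent}
\end{equation}
where $D(r\|\lambda)=r\ln\frac r\lambda+(1-r)\ln\frac{1-r}{1-\lambda}$. The inner limit may be read as either $\liminf$ or $\limsup$.

Both limits are attained with the binary-phase Hadamard modulation and Green Machine used in~\cite{GZB}. We use exactly one photon pair per Hadamard word, a heterodyne front end, and a classical outer code. Single-photon Hadamard words appeared earlier in optical reading~\cite{GS13}.

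The same bounds give
\begin{equation}
(1-\lambda)^N-\frac2{\sqrt M}\le\inf_nP_e\le(1-\lambda)^N,\label{eq:floor}
\end{equation}
which is the communication counterpart of~\cite{NG20,Pan24}. For $\eta=0.01$ and $N_B=10$, as in~\cite{GZB}, $7600$ photons can thus carry a message of any length with error below $10^{-3}$, given enough modes. Without entanglement they carry fewer than $11$ bits at that error, by $C\le\eta N_S\log\gamma$ and Fano's inequality.

{\em Practical considerations and discussion}---With a TMSV source, the transmitter~\eqref{eq:encoder} is realized in the limit $n\to\infty$ by a single three-wave mixer,
\begin{equation}
\hat H=\hbar g(\hat c\hat J+\hat c^\dagger\hat J^\dagger),\label{eq:mixer}
\end{equation}
run for a time $\pi/(2g\sqrt{\bar K})$, together with a fixed phase shift. This is SFG between the input and Alice's stored modes. The nonlinear step of~\cite{GZB} has moved to the transmitter, where there is no bright background. Bob measures the received field at once, so the link may be entanglement breaking. The quantum state reaches him through the idler.

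Our results assume lossless storage, a known channel phase, and the same $\eta$ and $N_B$ on all modes. They do not count the energy spent on distributing entanglement. The capacity per mode remains $C_E$, since each emulated mode occupies many physical ones. We leave open the constants in~\eqref{eq:main}, their growth with $N$, and the best error attainable with only $n$ TMSV pairs.

\appendix
\begin{center}
{\large\textbf{Supplementary Information}}
\end{center}

\section{Amplifier and heterodyne identities}

We use~\eqref{eq:factor} on all $n$ modes, and call the environment of the pure-loss stage $E$. The Kraus operators of ${\cal L}_\lambda$ are
\begin{equation}
F_\ell|k\rangle=\sqrt{\tbinom k\ell\lambda^{k-\ell}(1-\lambda)^\ell}\;|k-\ell\rangle .
\end{equation}
Let $\hat N$ be the total photon number, and let $\tau\propto\gamma^{-\hat N}$ be the thermal state with $\nu$ photons per mode. The amplifier's two-mode squeezers send a number state $|\mu\rangle$, $\mu\in{\mathbb N}^n$, to $G^{-|\mu|/2}\hat a^{\dagger\mu}|\tau\rangle/\sqrt{\mu!}$, where $|\tau\rangle$ is the TMSV purification of $\tau$. Hence
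\begin{equation}
{\cal A}_G^{\otimes n}(|\mu\rangle\langle\mu'|)=\frac{\hat a^{\dagger\mu}\,\tau\,\hat a^{\mu'}}{\sqrt{G^{|\mu|+|\mu'|}\mu!\,\mu'!}} .\label{eq:amp}
\end{equation}
Evaluating~\eqref{eq:amp} in the coherent state $|\sqrt G\beta\rangle$ shows that amplification only rescales the heterodyne outcome. We may therefore represent both steps by the isometry
\begin{equation}
|\mu\rangle\mapsto\beta^{*\mu}/\sqrt{\mu!}\label{eq:het}
\end{equation}
into the square-integrable functions of a standard complex Gaussian vector $\beta$.

Under this Gaussian measure, $t=|\beta|^2$ is Gamma distributed with moments $(n)_s=n(n+1)\cdots(n+s-1)$. So $\phi_s=t^{s/2}/\sqrt{(n)_s}$ is a unit vector. Wendel's inequality~\cite{Wen48} states that $\Gamma(z+\frac12)^2\ge z^2\Gamma(z)^2/(z+\frac12)$ for $z>0$. At $z=n+s$ it gives
\begin{equation}
\langle\phi_s,\phi_{s+1}\rangle\ge\sqrt{\frac n{n+1/2}}\ge1-\frac1{4n}.\label{eq:wendel}
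\end{equation}
By the triangle inequality, $\langle\phi_s,\phi_{s'}\rangle\ge1-(s-s')^2/4n$.

\section{Converter analysis}

\subsection{A sufficient condition for small error}

Suppose that, after a projection on discarded systems, the isometric extension of a converter acts as
\begin{equation}
|k\rangle\mapsto\sum_{\ell\le k}F_\ell|k\rangle\otimes w_{k\ell}.\label{eq:form}
\end{equation}
Suppose also that vectors $w_{k\ell}$ with different $\ell$ are orthogonal, and that $\langle w_{k'\ell},w_{k\ell}\rangle\in[1-\zeta,1]$ for $\ell\le k,k'\le N$. We claim that
\begin{equation}
\eps\le(N+2)\zeta/2 .\label{eq:zeta}
\end{equation}

Let $\Lambda'$ be the completely positive map defined by~\eqref{eq:form}. Take a unit input $\sum_k|k\rangle v_k$, with $v_k$ in a reference system. The map $\Lambda-\Lambda'$ is completely positive, and its output has trace at most $\zeta$. The output of $\Lambda'-{\cal L}_\lambda$ has trace norm at most
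\[
\zeta\sum_{k,k'}\|v_k\|\|v_{k'}\|\sum_\ell\|F_\ell|k\rangle\|\,\|F_\ell|k'\rangle\|\le(N+1)\zeta,
\]
by Cauchy--Schwarz in $\ell$ and in $k$. Adding the two bounds proves~\eqref{eq:zeta}.

\subsection{Proof of the error bound}

Put $\hat P_A=\sum_j\hat a_{A_j}^\dagger\hat a_{I_j}^\dagger$, and define $\hat P_S$ and $\hat P_E$ likewise. The vectors
\begin{equation}
|s,\ell,L\rangle=\frac{\hat P_S^s\hat P_E^\ell\hat P_A^L|\vac\rangle}{\sqrt{s!\,\ell!\,L!\,(n)_{s+\ell+L}}}
\end{equation}
are orthonormal. Indeed, $\hat P_A^K|\vac\rangle=K!\sum_{|\mu|=K}|\mu,\mu\rangle$ has squared norm $K!(n)_K$. Beamsplitters preserve this norm while replacing $\hat P_A$ by any unit combination of $\hat P_S,\hat P_E,\hat P_A$. Comparing coefficients gives the normalization.

The operators $\hat J,\hat J^\dagger$ generate an angular momentum algebra. A state with $S$ empty and $K$ photons in $A$ is a lowest-weight state of spin $K/2$, on which $\hat J^{\dagger k}\hat J^k=k!K!/(K-k)!$. Different pairs $(k,K)$ lead to different photon numbers in $S$ or $A$. So~\eqref{eq:encoder} is an isometry, and it works photon for photon.

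Since $[\hat J,\hat P_A]=\hat P_S$, the transmitter sends $|k\rangle\Phi_K$ to $|k,0,K-k\rangle$. After loss, the unflagged part of the state is
\[
\sum_{\ell\le k}\sqrt{\tbinom k\ell\lambda^{k-\ell}(1-\lambda)^\ell}\sum_{L\ge0}c_{L+k}|k-\ell,\ell,L\rangle .
\]

By~\eqref{eq:het}, heterodyne detection replaces $\hat P_S$ by $\sqrt t\,\hat d^\dagger$. For each $\beta$, choose an idler mode basis whose first mode is $\hat d$, and use the conjugate basis on $A$ and $E$. This preserves the form of $\hat P_A$ and $\hat P_E$. Now project onto no flag, and onto vacuum in the first modes of $A$ and $E$. The vector $|s,\ell,L\rangle$ becomes
\[
\sqrt{r_{s,\ell+L}}\;\phi_s\,|s\rangle_{\hat d}\,|0,\ell,L\rangle',
\]
where the prime denotes the same construction on the other $n-1$ modes, and
\[
r_{s,m}=\frac{(n)_s(n-1)_m}{(n)_{s+m}}=\prod_{i=0}^{m-1}\Big(1-\frac{s+1}{n+s+i}\Big).
\]
Note that $1-m(s+1)/n\le r_{s,m}\le1$.

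The result has the form~\eqref{eq:form}. With $s=k-\ell$ and $s'=k'-\ell$, the inner product $\langle w_{k'\ell},w_{k\ell}\rangle$ equals
\begin{equation}
\langle\phi_{s'},\phi_s\rangle\sum_{L\ge0}c_{L+k}c_{L+k'}\sqrt{r_{s,\ell+L}\,r_{s',\ell+L}} .
\end{equation}
This lies in $[0,1]$. To bound it below, set $c_K=0$ for $K<0$ and use three estimates.
\begin{enumerate}
\item Shifting the sequence $c$ by one place moves it by $\sqrt\delta$ in norm. Hence $\sum_{L\in{\mathbb Z}}c_{L+k}c_{L+k'}\ge1-N^2\delta/2$.
\item Telescoping gives $c_K^2\le(K+1)\delta$. The terms with $L<0$ therefore total at most $\sum_{K<N}c_K^2\le N^2\delta$.
\item Cauchy--Schwarz gives $\sum_{L\ge0}(\ell+L)c_{L+k}c_{L+k'}\le\bar K$. So the factors $r$ cost at most $(N+1)\bar K/n$.
\end{enumerate}
We may thus take $\zeta=\frac32N^2\delta+N^2/4n+(N+1)\bar K/n$ in~\eqref{eq:zeta}, which proves~\eqref{eq:upper}.

\subsection{Choice of source}

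For an integer $R\ge2$, take the sine window familiar from phase estimation,
\begin{equation}
c_K=\sqrt{2/R}\,\sin(\pi K/R),\quad0\le K\le R .\label{eq:sine}
\end{equation}
Then $\delta=2-2\cos(\pi/R)\le\pi^2/R^2$ and $\bar K=R/2$. Choosing $R=\lceil n^{1/3}\rceil$ gives error $O(n^{-2/3})$. The Schmidt rank is at most $(n+1)^R$. So error $\eps$ is reached with $O(\eps^{-3/2})$ modes and $O(\eps^{-1/2}\log(1/\eps))$ ebits.

For $n$ TMSV pairs of brightness $N_0\le1$, put $x=N_0/(1+N_0)$. Then $c_K^2=(1-x)^nx^K(n)_K/K!$ and $\bar K=nN_0$. Under this distribution, $(1-x)K$ has mean and variance $nx$. Let $z=c_{K-1}^2/c_K^2=K/[x(n+K-1)]$. We have
\begin{align}
\delta&={\mathbb E}(1-\sqrt z)^2\le{\mathbb E}(1-z)^2\nonumber\\
&\le\frac{{\mathbb E}[x(n-1)-(1-x)K]^2}{x^2(n-1)^2}=\frac{x+n}{x(n-1)^2}.
\end{align}
Choosing $N_0=n^{-1/2}$ gives error $O(n^{-1/2})$.

Now consider the mixer~\eqref{eq:mixer}. It conserves the total photon number of $\hat c$ and $S$, so it works photon for photon. For given $k\le K$, it couples the states with $j$ and $j+1$ transferred photons with strength $\hbar g\sqrt{(k-j)(j+1)(K-j)}$. For the TMSV source above, $\bar K\to\infty$ and $K/\bar K\to1$ in probability. On this $(k+1)$-dimensional space, the evolution therefore tends to a rotation of a spin $k/2$ through the angle $\pi$. That rotation is~\eqref{eq:encoder} times $(-i)^k$, and a phase shift on $\hat c$ removes this factor.

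\subsection{Inputs with at most one photon}

Let $A$ and $I$ each be $\bigoplus_K({\mathbb C}^n)^{\otimes K}$, a stack of registers of variable height. Let $\Psi=\sum_Kc_K\varphi^{\otimes K}$, with $\varphi=\sum_j|j,j\rangle/\sqrt n$ and $c_K$ as in~\eqref{eq:sine}.

On input $|1\rangle$, Alice removes her top register and turns it into one photon in $n$ modes. On input $|0\rangle$ she does nothing. Bob heterodynes, sets $u=\beta^*/|\beta|$, and applies the isometry
\[
|1\rangle_{\hat d}\otimes\langle u|_{\rm top}+|0\rangle_{\hat d}\otimes(1-\Pi_u).
\]
Here $\Pi_u=|u\rangle\langle u|_{\rm top}$, which is zero on an empty stack.

Project onto the event that Bob's final height equals Alice's height plus the photon number in $E$. This leaves the form~\eqref{eq:form}, with
\begin{align*}
w_{00}&=(1-\Pi_u)\Psi,\qquad w_{11}=(1-\Pi_u)\Psi',\\
w_{10}&=\phi_1\sum_Kc_{K+1}\varphi^{\otimes K},
\end{align*}
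where $\Psi'$ is $\Psi$ with Alice's top register moved to $E$. We have $\|w_{00}\|^2=\|w_{11}\|^2=1-1/n$, $\|w_{10}\|=1$, and
\[
\langle w_{00},w_{10}\rangle=\langle\phi_0,\phi_1\rangle(1-1/n)(1-\delta/2).
\]
With $R=\lceil\sqrt n\rceil$, Eq.~\eqref{eq:zeta} gives error $O(1/n)$, using at most $R\log(n+1)$ ebits. This completes the upper bounds in~\eqref{eq:main} and~\eqref{eq:ebits}.

\section{Lower bounds for arbitrary converters}

Take any converter with error at most $\eps$, where $0<\eps<1$. The constants in this appendix depend only on $\eta$ and $N_B$. For vectors, $\approx$ means that the distance is $O(\sqrt\eps)$.

Restrict $A$ and $I$ to the supports of $\Psi$. Let $V_k:A\to S\otimes A'$ be the isometric extension of the encoder, evaluated on input $|k\rangle$. The photon rule gives $V_k=\sum_{s\le k}V_k^s$, where $V_k^s$ emits exactly $s$ photons. We regard these photons as a symmetric state of $s$ registers ${\mathbb C}^n$. We identify $A$ with a subspace of $A'$ through $V_0$. Since different inputs have orthogonal images,
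\begin{equation}
V_0^\dagger V_1^0=0,\qquad V_1^{0\dagger}V_2^0+V_1^{1\dagger}V_2^1=0,\label{eq:orth}
\end{equation}
where the second relation applies when $N\ge2$.

Let $\Gamma_k$ be the global state after the pure-loss stage. Let $U$ be an isometric extension of the amplifiers followed by the decoder. It acts only on $S$ and $I$. Put $U_b=\langle b|_{\hat d}\,U$ and $\chi_{bk}=U_b\Gamma_k$. Then
\begin{equation}
\langle\chi_{b'k'},\chi_{bk}\rangle=\langle b|\Lambda(|k\rangle\langle k'|)|b'\rangle,\label{eq:gram}
\end{equation}
which is within $2\eps$ of its value for ${\cal L}_\lambda$.

A superscript $(\ell)$ denotes the component with $\ell$ photons in $E$. Omitting vacuum factors, $\Gamma_0=\Psi$ and
\begin{align*}
\Gamma_1^{(0)}&=V_1^0\Psi+\sqrt\lambda\,(V_1^1\Psi)_S,\\
\Gamma_1^{(1)}&=\sqrt{1-\lambda}\,(V_1^1\Psi)_E,\\
\Gamma_2^{(1)}&=\sqrt{1-\lambda}\,\big[(V_2^1\Psi)_E+\sqrt{2\lambda}\,(V_2^2\Psi)_{SE}\big].
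\end{align*}
The outer subscripts show where the emitted photons are.

\subsection{Bob can imitate the emission of a photon}

Let $\Pi_1$ project $S$ onto one photon. Define two contractions, one on each side:
\begin{align*}
T&=V_0^\dagger V_1^1:A\to{\mathbb C}^n\otimes A,\\
W&=\Pi_1U_1^\dagger U_0|\vac\rangle_S:I\to{\mathbb C}^n\otimes I .
\end{align*}
Write $T_j$ and $W_j$ for their components. By~\eqref{eq:orth},
\begin{equation}
\langle\chi_{00},\chi_{11}\rangle=\sqrt\lambda\,\langle W\Psi,T\Psi\rangle .\label{eq:coh}
\end{equation}
The right side has modulus at most $\sqrt\lambda$, while the corresponding matrix element of ${\cal L}_{\lambda'}$ is $\sqrt{\lambda'}$. This proves~\eqref{eq:lambda}.

Comparison with ${\cal L}_\lambda$ gives $\langle W\Psi,T\Psi\rangle=1+O(\eps)$. Both vectors therefore have norm $1-O(\eps)$. Since $\|V_1\Psi\|=1$, it follows that
\begin{equation}
W\Psi\approx T\Psi\approx V_1^1\Psi,\qquad V_1^0\Psi\approx0 .\label{eq:mirror}
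\end{equation}

\subsection{Dark counts}

This is the only step that uses the noise. Let ${\cal D}$ be the decoder, and put $X={\cal D}^\dagger(|1\rangle\langle0|)$. Using~\eqref{eq:amp} and $\tau\hat a_j=\gamma\hat a_j\tau$, with a partial trace over the received modes,
\[
W_j=G^{-1/2}\Tr_{\rm rec}[X\tau\hat a_j]=\sqrt\gamma\,\langle\tau|X|e_j\rangle .
\]
The vectors $e_j=\hat a_j|\tau\rangle/\sqrt\nu$ are orthonormal, so $\sum_jW_jW_j^\dagger\le\gamma\langle\tau|XX^\dagger|\tau\rangle$. The Schwarz inequality for unital completely positive maps gives $XX^\dagger\le{\cal D}^\dagger(|1\rangle\langle1|)$. Hence
\begin{equation}
\sum_j\|W_j^\dagger\Psi\|^2\le\gamma\|\chi_{10}\|^2\le2\gamma\eps .\label{eq:dark}
\end{equation}

Operators on $A$ commute with operators on $I$. So every bounded $\bar T=\sum_j|j\rangle\otimes\bar T_j$ on Alice's side satisfies
\begin{align}
|\langle W\Psi,\bar T\Psi\rangle|^2&=\Big|\sum_j\langle\bar T_j^\dagger\Psi,W_j^\dagger\Psi\rangle\Big|^2\nonumber\\
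&\le2\gamma\eps\,\Big\|\sum_j\bar T_j\bar T_j^\dagger\Big\| .\label{eq:key}
\end{align}
Taking $\bar T=T$ gives $1-O(\eps)\le2\gamma\eps n$. This proves the lower bound in~\eqref{eq:main} for $N=1$.

\subsection{Two emissions nearly commute}

Assume now that $N\ge2$. Since $\chi_{00}$ has no photons in $E$, Eqs.~\eqref{eq:coh} and~\eqref{eq:mirror} give
\begin{align*}
\|\chi_{01}^{(0)}\|^2&\le\|\Gamma_1^{(0)}\|^2-\|\chi_{11}^{(0)}\|^2\\
&\le\lambda+O(\eps)-|\langle\chi_{00},\chi_{11}\rangle|^2=O(\eps).
\end{align*}
By~\eqref{eq:gram}, the following hold up to $O(\eps)$:
\begin{gather*}
\|\chi_{12}\|^2=2\lambda(1-\lambda),\qquad\|\chi_{01}\|^2=1-\lambda,\\
\langle\chi_{01},\chi_{12}\rangle=\sqrt{2\lambda}\,(1-\lambda).
\end{gather*}
They imply $\chi_{12}\approx\sqrt{2\lambda}\,\chi_{01}$, and hence $\chi_{12}^{(0)}\approx0$. The sector $\ell=0$ thus contributes only $O(\eps)$ to the last inner product. Since $\chi_{01}$ has no component with $\ell=2$,
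\begin{equation}
\langle\chi_{01}^{(1)},\chi_{12}^{(1)}\rangle=\sqrt{2\lambda}\,(1-\lambda)+O(\eps).\label{eq:sector}
\end{equation}

Let $B=\langle\vac|U_0^\dagger U_1|\vac\rangle$, an operator on $I$. It satisfies $\|B\Psi\|\le\|\chi_{10}\|\le\sqrt{2\eps}$. The left side of~\eqref{eq:sector}, divided by $1-\lambda$, is
\[
\sqrt{2\lambda}\,\big\langle W(V_1^1\Psi)_E,(V_2^2\Psi)_{SE}\big\rangle+\langle V_1^1\Psi,V_2^1B\Psi\rangle .
\]
By~\eqref{eq:orth}, the second term equals $-\langle V_1^0\Psi,V_2^0B\Psi\rangle$. Both of these vectors have norm $O(\sqrt\eps)$, so this term is $O(\eps)$. The first inner product is therefore $1+O(\eps)$. Its two vectors have norm at most one, so
\[
W(V_1^1\Psi)_E\approx(V_2^2\Psi)_{SE}.
\]

The right side is symmetric in its two registers. Write $T[i]$ or $W[i]$ when the output register is labeled $i$. By~\eqref{eq:mirror}, we obtain $W[1]T[2]\Psi\approx W[2]T[1]\Psi$. Commuting each $W$ onto $\Psi$ and using~\eqref{eq:mirror} again,
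\begin{equation}
T[2]T[1]\Psi\approx T[1]T[2]\Psi .\label{eq:commute}
\end{equation}

\subsection{Bandwidth for two or more photons}

Extend $T$ to an isometry by adding a component $T_0=(1-T^\dagger T)^{1/2}$, and set $W_0=0$. Registers now have dimension $n+1$. The vector $T\Psi$ moves by $O(\sqrt\eps)$, so $T\Psi\approx W\Psi$ and $W[1]T[2]\Psi\approx W[2]T[1]\Psi$ still hold. Hence so does~\eqref{eq:commute}. Let $\xi$, a constant multiple of $\sqrt\eps$, bound both $\|T\Psi-W\Psi\|$ and the distance in~\eqref{eq:commute}.

For an integer $K\ge1$, let $T^{(K)}=T[K]\cdots T[1]$ and $\psi=T^{(K)}\Psi$. Let $\psi_i$ be the same product with $T[i]$ moved so that it acts first. We compare these vectors by passing operators to Bob's side, as is done in self-testing~\cite{MYS}. For $a\ne i$,
\[
\big\|T[a]T[i]\Psi-W[a]T[i]\Psi\big\|\le2\xi .
\]
Apply this for $a=1,\dots,i-1$ in turn. All the operators are contractions, so $\psi_i$ is within $2(i-1)\xi$ of
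\[
W[1]\cdots W[i-1]\,T[K]\cdots T[i]\Psi .
\]
Using $T[a]\Psi\approx W[a]\Psi$ in the same order, $\psi$ is within $(i-1)\xi$ of this vector. Therefore $\|\psi-\psi_i\|\le3K\xi$.

Let $\iota_{ij}$ insert $|j\rangle$ at position $i$ in a list of $K-1$ registers. Define operators on $A$ by
\begin{equation}
\bar T_j=\frac1K\sum_{i=1}^KT^{(K-1)\dagger}\,\iota_{ij}^\dagger\,T^{(K)} .
\end{equation}
For each $i$, the map $\sum_j|j\rangle\otimes T^{(K-1)\dagger}\iota_{ij}^\dagger$ is a contraction that sends $\psi_i$ to $T\Psi$. Hence $\|\bar T\Psi-T\Psi\|\le3K\xi$.

The operator $\sum_j\iota_{ij}^\dagger\iota_{i'j}$ equals $n+1$ if $i=i'$, and is a permutation of registers otherwise. Since $T^{(K)}T^{(K)\dagger}\le1$,
\[
\Big\|\sum_j\bar T_j\bar T_j^\dagger\Big\|\le\frac{K(n+1)+K(K-1)}{K^2}=1+\frac nK .
\]
The same count appears in optimal cloning~\cite{Wer98}. Substituting in~\eqref{eq:key},
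\begin{equation}
1-O(\eps)-3K\xi\le\sqrt{2\gamma\eps(1+n/K)} .
\end{equation}
For small $\eps$, choose $K=\lfloor1/(6\xi)\rfloor=\Theta(\eps^{-1/2})$. The left side is then at least $1/3$, so $n=\Omega(K/\eps)=\Omega(\eps^{-3/2})$. This completes the proof of~\eqref{eq:main}.

\subsection{Entanglement}

Here we need only $N\ge1$, and we use the original $T$ and $W$. Let $\Psi=\sum_a\sqrt{p_a}|a,a\rangle$ be the Schmidt decomposition. Put $z_a=-\ln p_a$ and $\Delta=\frac12\ln(1/\eps)$.

Measure $A$ and $I$ in their Schmidt bases, with outcomes $a$ and $a'$. Let $q_W$ and $q_T$ be the resulting weights for $W\Psi$ and $T\Psi$. By~\eqref{eq:mirror}, they differ by $O(\sqrt\eps)$ on every event. Each has total mass $1-O(\eps)$. Since $W$ and $T$ are local contractions, the $a$-marginal of $q_W$ and the $a'$-marginal of $q_T$ are both bounded by $p$.

Explicitly, $q_W(a,a')=p_a\sum_j|\langle a'|W_j|a\rangle|^2$. Equation~\eqref{eq:dark} therefore reads
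\[
\sum_{a,a'}q_W(a,a')\,e^{z_a-z_{a'}}\le2\gamma\eps .
\]
By Markov's inequality, $q_W[z_{a'}<z_a+\Delta]\le2\gamma\sqrt\eps$. For every real $u$, it follows that
\begin{align*}
p[z\ge u]&\le q_W[z_a\ge u]+O(\eps)\\
&\le q_W[z_{a'}\ge u+\Delta]+O(\sqrt\eps)\\
&\le p[z\ge u+\Delta]+O(\sqrt\eps).
\end{align*}
So there is a constant $\kappa$ such that
\begin{equation}
p[u\le z<u+\Delta]\le\kappa\sqrt\eps\quad\text{for all }u.\label{eq:spread}
\end{equation}

Since $z\ge0$, at least half of the weight of $p$ has $z\ge\Delta\lfloor1/(2\kappa\sqrt\eps)\rfloor$. The entanglement entropy, in nats, is the mean of $z$. This proves the lower bound in~\eqref{eq:ebits}. For a maximally entangled state $z$ is constant, and~\eqref{eq:spread} forces $\eps\ge\kappa^{-2}$.

\section{Error probability at finite energy}

\subsection{Converse}

We prove that, for all $n,N,M$ and every integer $k\ge0$,
\begin{equation}
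P_e\ge\Pr[\Bin(N,\lambda)\le k]-2\sqrt{\frac{(k+1)\gamma^k}{M}\tbinom{n+k}k}.\label{eq:converse}
\end{equation}

Let $\rho_I$ be the marginal of the code's shared state. Let $\sigma\ge0$ be an operator on $SI$ with exactly $s$ photons in $S$ and with marginal $\sigma_I\le\rho_I$. For $|\mu|=s$, define $R_\mu=\langle\mu|\sigma^{1/2}$ and
\begin{align*}
Q_\mu&=\hat a^{\dagger\mu}\Big[\mu!\tbinom{\hat N+n+s-1}s\Big]^{-1/2},\\
Z_s&=\nu^{-s}\,\tau\tbinom{\hat N+n-1}s .
\end{align*}
We use the identity
\[
\sum_{|\mu|=s}\frac{\hat a^\mu\hat a^{\dagger\mu}}{\mu!}=\binom{\hat N+n+s-1}s .
\]
On a number state $|m_1,\dots,m_n\rangle$, both sides equal the coefficient of $z^s$ in $\prod_j(1-z)^{-m_j-1}$. The identity gives $\sum_\mu Q_\mu^\dagger Q_\mu=1$. Together with $\Tr[\tau\hat a^\mu\hat a^{\dagger\mu}]=\mu!\,G^s$, it also gives $\Tr Z_s\le\gamma^s\binom{n+s-1}s$.

Next, $Z_s^{1/2}Q_\mu=\hat a^{\dagger\mu}\tau^{1/2}/\sqrt{G^s\mu!}$. By~\eqref{eq:amp}, the amplified version of $\sigma$ is therefore $Z_s^{1/2}\Xi\,\Xi^\dagger Z_s^{1/2}$, where $\Xi=\sum_\mu Q_\mu\otimes R_\mu$. The operator $\Xi$ is the row $(1\otimes R_\mu)_\mu$ times the isometric column $(Q_\mu\otimes1)_\mu$. Hence $\Xi\,\Xi^\dagger\le1\otimes\sigma_I$, and
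\begin{equation}
({\cal A}_G^{\otimes n}\otimes{\rm id})(\sigma)\le Z_s\otimes\rho_I .\label{eq:dominate}
\end{equation}

For each message, split the purified state after loss according to the number $s$ of surviving photons. Alice cannot change $\rho_I$, so~\eqref{eq:dominate} applies to each part. Bob's measurement operators sum to the identity. The part with $s$ photons thus has average success probability at most $\Tr Z_s/M$. The parts with $s>k$ together have squared norm at most $\Pr[\Bin(N,\lambda)>k]$.

The square root of the average success probability is a seminorm on the list of message states. By the triangle inequality,
\[
\sqrt{1-P_e}\le\sqrt{\Pr[\Bin(N,\lambda)>k]}+\sum_{s\le k}\sqrt{\frac{\Tr Z_s}M}.
\]
Apply Cauchy--Schwarz to the sum, using $\sum_{s\le k}\binom{n+s-1}s=\binom{n+k}k$. For $x,y\in[0,1]$ and $\theta\ge0$, the inequality $x\le y+\theta$ implies $x^2\le y^2+2\theta$. This gives~\eqref{eq:converse}.

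\subsection{A Hadamard code with one pair per word}

Let $h$ be a power of two and $m$ a positive integer, with $Nmh\le n$. We prove that, for $1\le k\le N$ and $\lambda_m=\lambda(1-1/2m)$,
\begin{equation}
P_e\le\Pr[\Bin(N,\lambda_m)<k]+M\tbinom Nkh^{-k}.\label{eq:achieve}
\end{equation}

Use $N$ frames, each made of $h$ blocks of $m$ modes. In each frame, Alice and Bob share one photon pair that is maximally entangled over the $mh$ modes. To send a symbol $x\in\{1,\dots,h\}$, Alice multiplies block $i$ by the Hadamard sign $H_{xi}$ and transmits her photon. Bob heterodynes each block and extracts its idler mode $\hat d_i$ as in the main text. He sends these $h$ modes through the Green Machine, which is the interferometer $H/\sqrt h$, and records which output clicks, if any.

The photon survives the pure-loss stage with probability $\lambda$. In that case, by~\eqref{eq:het}, the amplitude at output $x$ is $\sum_i\sqrt{t_i}/(h\sqrt m)$, where $t_i$ is the value of $|\beta|^2$ in block $i$. By Jensen's inequality and~\eqref{eq:wendel} with $m$ modes, its mean square is at least $m/(m+\frac12)\ge1-1/2m$. So the frames are received correctly, independently, each with probability at least $\lambda_m$.

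Choose $M$ codewords independently and uniformly from $\{1,\dots,h\}^N$. Bob looks for a unique codeword that agrees with his record in at least $k$ frames. The first term of~\eqref{eq:achieve} bounds the probability that the true codeword fails this test. Every other codeword is independent of the record, and passes with probability at most $\binom Nkh^{-k}$. This proves~\eqref{eq:achieve}.

\subsection{Wideband and low-brightness limits}

For~\eqref{eq:floor}, take $k=0$ in~\eqref{eq:converse}. Then take $k=1$ and $m,h\to\infty$ in~\eqref{eq:achieve}.

For~\eqref{eq:stairs}, take $k=\lfloor r\rfloor$ in~\eqref{eq:converse}. The last term is $O(n^{(k-r)/2})$, which vanishes. This also settles the case $r>N$. For $r<N$, use~\eqref{eq:achieve} with $k=\lceil r\rceil$, $m=\lceil\log n\rceil$ and the largest admissible $h$. Then $h\ge n/(2Nm)$, so $Mh^{-k}\to0$ while $\lambda_m\to\lambda$.

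For~\eqref{eq:exponent}, fix $m$ and numbers $0<r_-<r<r_+<\lambda_m$. In~\eqref{eq:achieve}, take $k=\lceil r_+N\rceil$, and let $h$ be the largest power of two not exceeding $1/(mN_S)$. The Chernoff bound gives
\[
P_e\le e^{-ND(r_+\|\lambda_m)}+2\big[4mN_S^{\,r_+-r}\big]^N .
\]
In~\eqref{eq:converse}, take $k=\lfloor r_-N\rfloor$ and use $\binom{n+k}k\le[e(1+n/k)]^k$. With Stirling's formula for the binomial tail, we get, for large $n$,
\[
P_e\ge e^{-ND(r_-\|\lambda)-o(N)}-\big[\kappa'N_S^{(r-r_-)/2}\big]^N,
\]
where $\kappa'$ depends only on $\gamma$ and $r_-$.

For sufficiently small $N_S$, the second term in each bound is exponentially smaller than the first. Every limit point of $-N^{-1}\ln P_e$ then lies between $D(r_+\|\lambda_m)$ and $D(r_-\|\lambda)$. Letting $r_\pm\to r$ and $m\to\infty$ proves~\eqref{eq:exponent}.

\begin{thebibliography}{99}
\bibitem{Gio14} V. Giovannetti, R. Garc\'ia-Patr\'on, N. J. Cerf, and A. S. Holevo, Nat. Photonics {\bf 8}, 796 (2014).
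\bibitem{BSST} C. H. Bennett, P. W. Shor, J. A. Smolin, and A. V. Thapliyal, IEEE Trans. Inf. Theory {\bf 48}, 2637 (2002).
\bibitem{Shi19} H. Shi, Z. Zhang, and Q. Zhuang, Phys. Rev. Applied {\bf 13}, 034029 (2020).
\bibitem{GZB} S. Guha, Q. Zhuang, and B. Bash, ``Infinite-fold enhancement in communications capacity using pre-shared entanglement,'' arXiv:2001.03934.
\bibitem{Guh11} S. Guha, Phys. Rev. Lett. {\bf 106}, 240502 (2011).
\bibitem{Cox22} A. Cox, Q. Zhuang, C. N. Gagatsos, B. Bash, and S. Guha, ``Transceiver designs to attain the entanglement assisted communications capacity,'' arXiv:2208.07979.
\bibitem{Shi22} H. Shi, B. Zhang, and Q. Zhuang, ``Fulfilling entanglement's optimal advantage via converting correlation to coherence,'' arXiv:2207.06609.
\bibitem{Gag20} C. N. Gagatsos, M. S. Bullock, and B. A. Bash, ``Covert capacity of bosonic channels,'' arXiv:2002.06733.
\bibitem{Car06} F. Caruso, V. Giovannetti, and A. S. Holevo, New J. Phys. {\bf 8}, 310 (2006).
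\bibitem{NG20} R. Nair and M. Gu, ``Fundamental limits of quantum illumination,'' Optica {\bf 7}, 771 (2020).
\bibitem{Pan24} A. Pannu, A. S. Helmy, and H. El Gamal, ``High-dimensional Bell states: A paradigm shift for quantum illumination,'' arXiv:2407.08005.
\bibitem{vDH} W. van Dam and P. Hayden, Phys. Rev. A {\bf 67}, 060302 (2003).
\bibitem{LTW} D. Leung, B. Toner, and J. Watrous, ``Coherent state exchange in multi-prover quantum interactive proof systems,'' arXiv:0804.4118.
\bibitem{Har09} A. W. Harrow, ``Entanglement spread and clean resource inequalities,'' arXiv:0909.1557.
\bibitem{GS13} S. Guha and J. H. Shapiro, ``Capacity of optical reading, Part 1: Reading boundless error-free bits using a single photon,'' arXiv:1207.6435.
\bibitem{Wen48} J. G. Wendel, Amer. Math. Monthly {\bf 55}, 563 (1948).
\bibitem{MYS} M. McKague, T. H. Yang, and V. Scarani, J. Phys. A {\bf 45}, 455304 (2012).
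\bibitem{Wer98} R. F. Werner, Phys. Rev. A {\bf 58}, 1827 (1998).
\end{thebibliography}

\end{document}
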